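\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\At}{\mathbf{A}}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Training of shallow neural networks from function data]{Training of shallow neural networks from function data: polynomial width in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

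\begin{abstract}
We consider the training of shallow neural networks from evaluations, at points of our choice, of an arbitrary function $F$ with $|F|\le 1$. The loss is the mean square error for the uniform measure on a $d$-dimensional cube or for the standard Gaussian measure. The goal is to come within $\varepsilon$ of the loss of every sigmoidal network, of finite or infinite width, whose outer weights have $\ell^1$ norm at most $B$. For each $\gamma\in(0,1]$, we give a randomized algorithm that achieves this with a Heaviside, logistic or ReLU network of width $(B/\varepsilon)^{O(1/\gamma)}$, using $d^{O(1)}\exp(O_\gamma((B/\varepsilon)^\gamma))$ real-number operations. A variant has width $(B/\varepsilon)^{O(\log(B/\varepsilon))}$ and cost $d^{O(1)}(B/\varepsilon)^{O(\log(B/\varepsilon))}$. The computed networks need not obey the norm bound $B$. For Heaviside networks and Gaussian inputs, we show that imposing it excludes such running times in the bit model, assuming the randomized exponential time hypothesis.
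\end{abstract}

\maketitle

\section{Introduction}
Shallow neural networks approximate large classes of functions at rates that do not depend on the dimension $d$. By Barron's theorem~\cite{Barron}, a sigmoidal network of infinite width with outer weights of total mass $B$ is matched up to a mean square error $\varepsilon$ by $O(B^2/\varepsilon)$ neurons. Finding such neurons is much harder. Greedy methods~\cite{Jones,Bach,Siegel} reduce the task to the search for one neuron that correlates with the current residual, but this search is a non-convex problem in $d+1$ variables.

Gel\ss, Issagali, and Kornhuber~\cite{GIK} proposed to separate training into two stages. They first solve a linear Fredholm integral equation for a network of infinite width in tensor-train format, and then sample a finite network from the solution. Their experiments show that the second stage is critical: in one example with eight inputs, quasi-Monte Carlo sampling needs about $10^6$ neurons, while a greedy selection gets by with about $10^3$. Their error analysis rests on a piecewise constant discretization and on the exact solution of a linear system whose size is exponential in $d$. This raises the question of whether tensor trains and sampling can lead to a finite network of globally optimal quality at a provably moderate cost.

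We answer this question for function data, that is, when the target $F$ can be evaluated at chosen points, and for uniform or Gaussian inputs. Apart from $|F|\le1$, nothing is assumed about $F$. Put $K=B/\varepsilon$. For every $j\in[1,\ln K]$, Theorem~\ref{thm:main} provides a shallow network with
\begin{equation}\label{eq:intro}
K^{O(j)}\ \text{neurons}\qquad\text{after}\qquad d^{O(1)}\exp\bigl(O(K^{1/j}\ln^5K)\bigr)\ \text{operations}
\end{equation}
whose loss exceeds that of the best sigmoidal network of mass $B$ by at most $\varepsilon$. Thus a polynomial increase of the width reduces the exponent in the cost to an arbitrarily small power of $K$. If $K^{O(\ln K)}$ neurons are admitted, the cost drops to $d^{O(1)}K^{O(\ln K)}$. As in Barron's theorem, the width is independent of $d$. The outer weights of the computed network may have mass larger than $B$, and Proposition~\ref{prop:hard} gives evidence that this cannot be avoided.

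To our knowledge, all earlier methods that return a shallow network with such a guarantee have a cost that is exponential in $d$ or in a fixed power of $K$. The closest result is due to Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ}. For Gaussian inputs and chosen evaluations, they compete with combinations of $k$ ReLU neurons in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$. Their predictor is a polynomial, or a neuron if $k=1$, and they give evidence that the best single neuron cannot be found in polynomial time. Faster methods are known for structured targets, such as exact finite ReLU networks~\cite{CKM} and, from random samples, positive combinations of ReLU neurons~\cite{DKcover,Zheng,DDWZ}. For general targets and random samples, even competing with one neuron is hard under cryptographic assumptions~\cite{DKR}.

The search for a neuron is related to the rank-one approximation of tensors of high order. Best approximations up to an additive error $\varepsilon$ have been computed, in the setting of quantum states, at a cost exponential in a power of $1/\varepsilon$~\cite{Bakshi,BHN}. General multiplicative approximations lose a power of the dimension that grows with the order~\cite{BGGLT}. The central observation behind \eqref{eq:intro} is that, for a tensor with a noticeable rank-one component, this power can be made independent of the order at subexponential cost. One step of the power method from a random start determines all but $O(j)$ factors with subexponentially small probability, and the remaining factors can be chosen trivially. Most of our work goes into reducing the search for a neuron to this situation.

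In Section~\ref{sec:NN}, we formulate the training problem and state the main result. Section~\ref{sec:TT} replaces the target by a tensor train, and Section~\ref{sec:LOC} localizes its large Fourier coefficients. The result on rank-one approximation follows in Section~\ref{sec:R1}. These tools are combined in Section~\ref{sec:SAMPLE} to sample the network parameters. Section~\ref{sec:HARD} treats training under a norm constraint, and Section~\ref{sec:CONC} lists open questions. The passage between neurons and plane waves is deferred to Appendix~\ref{app}.

\section{Shallow networks and their training}\label{sec:NN}
\subsection{Architecture}
Following~\cite{GIK}, we write a network with $N$ neurons as
\begin{equation}\label{eq:net}
F_N(x)=\frac1N\sum_{i=1}^N u_i\,\sigma(w_i\cdot x+b_i),\qquad w_i\in\R^d,\quad b_i,u_i\in\R .
\end{equation}
The activation $\sigma$ is the Heaviside function $\sigma_\infty$, the logistic function $\sigma_1(t)=1/(1+e^{-t})$, or the ReLU $t_+=\max\{t,0\}$.

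The input measure is $\pi=\pi_0^{\otimes d}$, where $\pi_0$ is either the uniform distribution on $[-\sqrt3,\sqrt3]$ or the standard normal distribution. Other cubes are covered by an affine change of variables. The scalar product of the complex space $L^2(\pi)$ is $(f,g)=\int f\bar g\,d\pi$, with norm $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line.

Our benchmark is the closure $\cN_B$ in $L^2(\pi)$ of the set of finite sums
\[
\sum_i a_i\,\sigma_\infty(w_i\cdot x+b_i),\qquad |w_i|=1,\quad a_i,b_i\in\R,\quad \sum_i|a_i|\le B .
\]

\begin{example}
A nondecreasing function $\sigma\colon\R\to[0,1]$ is the average of the indicators of its superlevel sets. For such $\sigma$, the class $\cN_B$ therefore contains all networks \eqref{eq:net} with $\frac1N\sum|u_i|\le B$, whatever their width and inner weights. It also contains the Fredholm networks $|Q|^{-1}\int_Q\sigma(w\cdot x+b)u(w,b)\,d(w,b)$ of~\cite{GIK} with $\|u\|_{L^1(Q)}\le B|Q|$.
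\end{example}

\subsection{Loss functional and main result}
Let $F\colon\R^d\to[-1,1]$ be measurable, and let $\cJ(G)=\|F-G\|^2$.

\begin{problem}\label{prob}
Given $B\ge1$ and $0<\varepsilon\le1/3$, find a network \eqref{eq:net} such that
\[
\cJ(F_N)\le\inf_{G\in\cN_B}\cJ(G)+\varepsilon .
\]
\end{problem}

We count operations in the real-number model. Arithmetic operations, elementary functions, quantiles of $\pi_0$, uniform and normal random numbers, and evaluations of $F$ have unit cost. Spectral decompositions of Hermitian matrices are exact and have polynomial cost. Integrals of $x^ae^{\ii tx}$ over intervals with respect to $\pi_0$ are exact and have cost polynomial in $a$. They are elementary in the uniform case and reduce to the error function in the Gaussian case.

\begin{theorem}\label{thm:main}
Let $\pi$, $\sigma$, and $F$ be as above, and let $K=B/\varepsilon$. Problem~\ref{prob} is solved with probability at least $9/10$ by randomized algorithms with the following properties.
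\begin{enumerate}
\item[(a)] For any prescribed $j\in[1,\ln K]$, the width is at most $K^{Cj}$, the number of evaluations of $F$ is at most $d^CK^{Cj}$, and the number of operations is at most
\[
d^C\exp\bigl(CK^{1/j}\ln^5K\bigr).
\]
\item[(b)] The width is at most $K^{C\ln K}$, and the number of operations is at most $d^CK^{C\ln K}$.
\end{enumerate}
In both cases, the bound on the width also holds for all $|u_i|$, $|w_i|$, and $|b_i|$.
\end{theorem}

For $\gamma\in(0,1]$, the choice $j=\min\{2/\gamma,\ln K\}$ gives width $K^{O(1/\gamma)}$ at cost $d^C\exp(C_\gamma K^\gamma)$, with $C_\gamma$ depending only on $\gamma$. Part (b) has cost polynomial in $d$ as long as $\ln K=O(\sqrt{\ln d})$. If $F\in\cN_B$, then the conclusion is $\|F-F_N\|^2\le\varepsilon$.

\subsection{Plane waves and orthogonal decomposition}
Let $e_\xi(x)=e^{\ii\xi\cdot x}$ and $\widehat f(\xi)=(f,e_\xi)$ for $\xi\in\R^d$. We also write $e_t$ for the univariate plane wave, and $\phi(t)=\int e_t\,d\pi_0$. Both measures $\pi_0$ are symmetric with variance one, and their even moments do not exceed those of the standard normal distribution. For real arguments,
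\begin{equation}\label{eq:phi}
C^{-1}\min\{1,t^2\}\le1-|\phi(t)|\le 1-\phi(t)\le t^2/2,\qquad \|e_\xi-e_{\xi'}\|\le|\xi-\xi'| .
\end{equation}
In particular, $\widehat f$ has Lipschitz constant at most $\|f\|$.

Let $E_k$ denote integration over $x_k$, and let $\Delta_k=I-E_k$. Every $f\in L^2(\pi)$ is the orthogonal sum of its ANOVA components
\[
f_A=\prod_{k\in A}\Delta_k\prod_{k\notin A}E_k\,f,\qquad A\subset\{1,\dots,d\},
\]
and $\sum_k\|\Delta_kf\|^2=\sum_A|A|\,\|f_A\|^2$.

\section{Compression of function data by tensor trains}\label{sec:TT}
A functional tensor train is a function $T(x)=T^{(1)}(x_1)\cdots T^{(d)}(x_d)$ with matrix-valued cores, the first being a row and the last a column~\cite{Oseledets}. We say that $T$ has \emph{size} at most $r$ if each core has at most $r$ rows and columns, with entries in the span of at most $r$ given interval indicators and plane waves. Scalar products, partial integrals, and values of $\widehat T$ are then computed core by core in $\mathrm{poly}(d,r)$ operations.

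The following proposition is the only place where $F$ is evaluated. It combines the TT-SVD~\cite{Oseledets} with the estimator of Goldreich and Levin in the form of~\cite{KM}, and is a classical counterpart of the approximation of quantum states by tensor trains in~\cite[Theorem~1.5]{Bakshi}.

\begin{proposition}\label{prop:TT}
Let $R\ge1$ and $0<\delta\le1$. In $\mathrm{poly}(d,R,1/\delta)$ operations, one can compute a tensor train $f$ such that, with probability at least $19/20$,
\[
\|f\|\le2\qquad\text{and}\qquad|\widehat F(\xi)-\widehat f(\xi)|\le\delta\quad\text{for all }|\xi|\le R .
\]
\end{proposition}

\begin{proof}
Divide the support of $\pi_0$ into $n$ intervals of equal measure. Let $L_n$ be the space of piecewise constant functions and $P_0$ the orthogonal projection onto $L_n^{\otimes d}$. Clipping $x_k$ at $\pm a$ changes it by at most $\|x_k^2\|/(4a)\le1/a$ in norm. The clipped function is monotone, so its distance from $L_n$ is at most $2a/\sqrt n$. With $a=n^{1/4}$, we get $\|x_k-P_0x_k\|\le3n^{-1/4}$. These errors are independent and centered. Comparing $e_\xi$ with $\exp(\ii\sum_k\xi_kP_0x_k)$ gives
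\begin{equation}\label{eq:disc}
\|e_\xi-P_0e_\xi\|\le3Rn^{-1/4}\le\delta/2\qquad\text{for }|\xi|\le R,\quad n=\lceil(6R/\delta)^4\rceil .
\end{equation}

Put $\tau=\delta/(6d)$ and $r=\lceil\tau^{-2}\rceil$. Starting from the space $V_0$ of constants, we construct spaces $V_k\subset W_k:=V_{k-1}\otimes L_n$ of dimension at most $r$. For a real orthonormal basis $(\varphi_l)$ of $W_k$, consider
\[
\Gamma_{lm}=\E\bigl[F(y,z)F(y',z)\varphi_l(y)\varphi_m(y')\bigr]
\]
with independent $y,y'\sim\pi_0^{\otimes k}$ and $z\sim\pi_0^{\otimes(d-k)}$. This is the Gram matrix of the functions $z\mapsto\E_y[F(y,z)\varphi_l(y)]$, so it is positive semidefinite with trace at most one. Each integrand has second moment at most one. The symmetrized mean $\tilde\Gamma$ of $M$ fresh samples thus has spectral distance at most $\tau^2$ from $\Gamma$, except with probability $(rn)^2/(M\tau^4)$.

Let $V_k$ be spanned by the leading $\min\{r,\dim W_k\}$ eigenvectors of $\tilde\Gamma$. These form the $k$-th core. By Weyl's inequality, the other eigenvalues of $\tilde\Gamma$ are at most $2\tau^2$. Hence the quadratic form of $\Gamma$ is at most $3\tau^2$ on unit vectors of $W_k\ominus V_k$.

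Let $P_k$ project orthogonally onto $V_k\otimes L_n^{\otimes(d-k)}$. Since $e_\xi$ is a product, $(P_{k-1}-P_k)e_\xi=g\otimes h$ with $g\in W_k\ominus V_k$ and $\|g\|,\|h\|\le1$. Therefore $|(F,(P_{k-1}-P_k)e_\xi)|\le\sqrt3\tau$.

Finally, we estimate the at most $r$ coefficients of $P_dF\in V_d$ from $M$ further samples. The result $f$ satisfies $\|f-P_dF\|\le\tau$, except with probability $r/(M\tau^2)$. For $M=\lceil20(d+1)(rn)^2\tau^{-4}\rceil$, all estimates succeed with probability at least $19/20$. Then $\|f\|\le2$, and \eqref{eq:disc} yields $|\widehat F(\xi)-\widehat f(\xi)|\le\delta/2+(\sqrt3d+1)\tau\le\delta$.
\end{proof}

\section{Localization of large Fourier coefficients}\label{sec:LOC}
In this section, $T$ is a given tensor train of size at most $r$ such that
\begin{equation}\label{eq:H}
\|T\|=1,\qquad\max_{|\xi|\le R}|\widehat T(\xi)|\ge1/R
\end{equation}
for a given $R\ge3$. Later, $T$ will be a normalized residual. We set $L=\ln R$ and $\varrho=1/60$. The aim is to confine a large value of $\widehat T$ to a product of $O(L)$ small balls of dimension $R^{O(1)}$.

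\subsection{Reduction of dimension}
We use an active subspace~\cite{Constantine} of a smoothed version of $T$. For Gaussian inputs, a reduction of this kind underlies~\cite{DKKTZ}. On the cube, the influential coordinates have to be treated separately. We identify $\R^J$ with the vectors in $\R^d$ supported on $J$.

\begin{proposition}\label{prop:dim}
Under assumption \eqref{eq:H}, one can compute in $\mathrm{poly}(d,r)$ operations a set $J\subset\{1,\dots,d\}$ and a subspace $U\subset\R^d$ with $|J|+\dim U\le R^C$ such that some $\xi^*\in U$ satisfies
\[
|\xi^*|\le R,\qquad|\widehat T(\xi^*)|\ge\frac1{4R},\qquad|\xi_k^*|\le\varrho/2\quad\text{for }k\notin J .
\]
\end{proposition}

\begin{proof}
Let $\theta=(4R^2)^{-2}$ and $\mathcal S=\prod_k(I-\theta\Delta_k)$. The function $S=\mathcal ST$ is a tensor train with the same ranks and with $\|S\|\le1$. The operator $\mathcal S$ multiplies the component with index $A$ by $(1-\theta)^{|A|}$. Consequently,
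\[
\sum_k\|\Delta_kS\|^2\le1/\theta,\qquad\|\mathcal Se_\xi-e_\xi\|^2\le\theta\sum_k\|\Delta_ke_\xi\|^2\le\theta|\xi|^2 ,
\]
and $|\widehat S-\widehat T|\le1/(4R)$ on the ball $|\xi|\le R$.

Let $D_kS=E_k[x_kS]=E_k[x_k\Delta_kS]$, so that $\|D_kS\|\le\|\Delta_kS\|$. The matrix $M_{kl}=\re(D_kS,D_lS)$ is positive semidefinite with trace at most $1/\theta$. Put $\tau=\tau_0R^{-7}$ with a small absolute constant $\tau_0>0$. Let $J=\{k:\|\Delta_kS\|>\tau\}$, and let $U$ be spanned by $\R^J$ and the eigenvectors of $M$ with eigenvalues above $\tau^2$. Then $|J|+\dim U\le3/(\theta\tau^2)\le R^C$.

Let $\xi$ maximize $|\widehat S|$ on the ball, and put $s=\widehat S(\xi)$. Then $|s|\ge3/(4R)$ and $|\widehat T(\xi)|\ge1/(2R)$. Fix $k\notin J$, and let $\xi^k$ be $\xi$ with its $k$-th entry replaced by zero. From
\[
s=\phi(\xi_k)\widehat S(\xi^k)+\widehat{\Delta_kS}(\xi)\qquad\text{and}\qquad|\widehat S(\xi^k)|\le|s|
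\]
we get $(1-|\phi(\xi_k)|)|s|\le\tau$. By \eqref{eq:phi}, $|\xi_k|\le\beta:=C\sqrt{\tau R}$, and we may assume $\tau\le\beta$. Next,
\[
\partial_k\widehat S(\xi)=\phi'(\xi_k)\widehat S(\xi^k)-\ii\,(x_k\Delta_kS,e_\xi).
\]
Here $\phi'(t)=-t+O(|t|^3)$ and $|\widehat S(\xi^k)-s|\le|\xi_k|$. Moreover, $(x_k\Delta_kS,e_{\xi^k})=\widehat{D_kS}(\xi^k)$, and replacing $\xi^k$ by $\xi$ changes either side by $O(\tau|\xi_k|)$. Hence
\[
\partial_k\widehat S(\xi)=-\xi_ks-\ii\,\widehat{D_kS}(\xi)+O(\beta|\xi_k|).
\]
The optimality condition for $\ln|\widehat S|$ reads $\re(\nabla\widehat S(\xi)/s)=\lambda\xi$ with $\lambda\ge0$. Thus
\[
(1+\lambda)\xi_k=\re\bigl(-\ii\,\widehat{D_kS}(\xi)/s\bigr)+O(\beta R|\xi_k|),\qquad k\notin J .
\]
A unit vector $v\perp U$ vanishes on $J$ and satisfies $\|\sum_kv_kD_kS\|^2=v^\top Mv\le\tau^2$. It follows that $|v\cdot\xi|\le C(\tau R+\beta R^2)\le C\sqrt{\tau_0}/R$. For sufficiently small $\tau_0$, we have $\operatorname{dist}(\xi,U)\le\varrho/(4R)$ and $\beta\le\varrho/4$. The orthogonal projection $\xi^*$ of $\xi$ onto $U$ then has the asserted properties.
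\end{proof}

\subsection{Sequential sampling}\label{sec:seq}
We now contract $T$ with random functions, one coordinate at a time, and read off a frequency before each contraction. The sampling is the usual conditional sampling of a squared tensor train~\cite{FV}. Its analysis uses the Hellinger martingale from sequential prediction, see, e.g.,~\cite{HM}. A different construction of covers of large rank-one components is given in~\cite{Bakshi}.

Let compact intervals $Q_k\subset[-R,R]$ be given, each with a grid of mesh size at most $d^{-1/2}$. Let $X_k\subset L^2(\pi_0)$ be a finite-dimensional space containing the entries of the $k$-th core, and let $\gamma_k$ be the standard complex Gaussian measure on $X_k$. Starting from $T_0=T$, we proceed as follows for $k=1,\dots,d$.
\begin{enumerate}
\item For $y\in L^2(\pi_0)$, put $T_{k-1}[y]=\int T_{k-1}(x_k,\cdot)\overline{y(x_k)}\,d\pi_0(x_k)$. Define the positive semidefinite operator $\rho_k$ of trace one by $(\rho_ky,y)=\|T_{k-1}[y]\|^2$.
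\item Let $c_k$ maximize $(\rho_ke_t,e_t)$ over the grid points $t\in Q_k$.
\item Draw $y_k\in X_k$ with density $p_k(y)=(\rho_ky,y)$ with respect to $\gamma_k$, and put $T_k=T_{k-1}[y_k]/\sqrt{p_k(y_k)}$.
\end{enumerate}
To carry out the last step, select an eigenvector of $\rho_k$ with probability equal to its eigenvalue. The corresponding coordinate of $y_k$ has uniform phase, and its squared modulus is a sum of two independent standard exponential variables. The other coordinates are standard complex Gaussians. Each contraction affects only the next core, so the total cost is $\mathrm{poly}(d,r,R)$.

\begin{proposition}\label{prop:seq}
Let $\xi\in Q_1\times\dots\times Q_d$ and $|\widehat T(\xi)|\ge\mu>0$. Then, with probability at least $\mu^2/4$,
\[
\sum_{k=1}^d\min\{1,(c_k-\xi_k)^2\}\le C\ln(2/\mu).
\]
\end{proposition}

\begin{proof}
Enlarging $X_k$ does not change the law of $c$, so we may assume $e_{\xi_k}\in X_k$. Then $p_k^*(y)=|(e_{\xi_k},y)|^2$ is a probability density with respect to $\gamma_k$. Put
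\[
h_k=1-\int\sqrt{p_kp_k^*}\,d\gamma_k,\qquad h=\sum_kh_k,\qquad W=\prod_k\sqrt{p_k^*(y_k)/p_k(y_k)} .
\]
With $Y=y_1\otimes\dots\otimes y_d$, the joint density of the samples with respect to $\gamma=\bigotimes_k\gamma_k$ is $\prod_kp_k(y_k)=|(T,Y)|^2$. Hence $\E W^2\le1$ and
\[
\E W=\int|(T,Y)(Y,e_\xi)|\,d\gamma\ge\Bigl|\int(T,Y)(Y,e_\xi)\,d\gamma\Bigr|=|\widehat T(\xi)|\ge\mu .
\]
The number $h_k$ depends only on $y_1,\dots,y_{k-1}$. Given these, the $k$-th factor of $We^h$ has expectation $(1-h_k)e^{h_k}\le1$. Thus $\E[We^h]\le1$. The event $\{h>\ln(2/\mu)\}$ therefore contributes at most $\mu/2$ to $\E W$. By the Cauchy--Schwarz inequality, its complement has probability at least $\mu^2/4$.

Let $\Pi_t$ be the orthogonal projection onto the span of $e_t$, and let $\lambda_l$ be the eigenvalues of $D=\rho_k-\Pi_{\xi_k}$. They sum to zero. Under $\gamma_k$, the function $Z=p_k-p_k^*$ is distributed as $\sum_l\lambda_l(\omega_l-1)$ with independent standard exponential variables $\omega_l$. With the Frobenius norm $\|\cdot\|_F$, we obtain $\int Z^2d\gamma_k=\|D\|_F^2$ and $\int Z^4d\gamma_k\le9\|D\|_F^4$. The inequalities of H\"older and Cauchy--Schwarz give
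\[
\tfrac13\|D\|_F\le\int|Z|\,d\gamma_k\le2\sqrt{2h_k}.
\]
The point $c_k$ minimizes $\|\rho_k-\Pi_t\|_F$ over the grid, and $\|\Pi_t-\Pi_{t'}\|_F^2=2(1-\phi(t-t')^2)$. Comparison with a grid point next to $\xi_k$ yields $\|\Pi_{c_k}-\Pi_{\xi_k}\|_F\le2\|D\|_F+\sqrt{2/d}$. By \eqref{eq:phi}, $\min\{1,(c_k-\xi_k)^2\}\le C(h_k+1/d)$. Summation over $k$ completes the proof.
\end{proof}

\subsection{Decomposition into blocks}
For a partition $I_1,\dots,I_q$ of $\{1,\dots,d\}$, with empty blocks allowed, let $v_{I_i}$ denote the part of a vector $v$ that is supported on $I_i$.

\begin{proposition}\label{prop:loc}
Under assumption \eqref{eq:H}, a randomized procedure of cost $\mathrm{poly}(d,r,R)$ returns $c\in\R^d$, a partition $I_1,\dots,I_q$ with $q\le CL$, and subspaces $U_i\subset\R^{I_i}$ of dimension at most $R^C$, with the following property. With probability at least $e^{-CL^2}$, there is $v^*\in U_1\oplus\dots\oplus U_q$ such that
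\begin{equation}\label{eq:loc}
\max_i|v^*_{I_i}|\le\frac1{24},\qquad|c+v^*|\le R,\qquad|\widehat T(c+v^*)|\ge\frac1{4R}.
\end{equation}
\end{proposition}

\begin{proof}
Take $J$, $U$, and $\xi^*$ from Proposition~\ref{prop:dim}. Sample $c$ as in Section~\ref{sec:seq}, with $Q_k=[-R,R]$ for $k\in J$ and $Q_k=[-\varrho/2,\varrho/2]$ otherwise. With probability at least $1/(64R^2)$, we have $\sum_k\min\{1,(c_k-\xi_k^*)^2\}\le CL$. In this case, the set $J'=\{k:|c_k-\xi_k^*|>\varrho\}$ has at most $CL$ elements and is contained in $J$.

For each $k\in J$, independently with probability $1/(|J|+1)$, replace $c_k$ by a uniform random number in $[-R,R]$. With probability at least
\[
e^{-1}\Bigl(\frac{\varrho}{2R(|J|+1)}\Bigr)^{|J'|}\ge e^{-CL^2},
\]
exactly the entries in $J'$ are replaced, and each new value is within $\varrho$ of $\xi_k^*$. Then $v^*=\xi^*-c$ and $a_k=(v_k^*/\varrho)^2$ satisfy $a_k\le1$ and $\sum_ka_k\le q$, where $q=\lceil CL\rceil\ge2$ is fixed in advance.

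Assign the coordinates independently and uniformly to $q$ blocks, and put $\ell=\ln(2q)$. At most $q\ell$ of the numbers $a_k$ exceed $1/\ell$. Placing them successively into a block of least load gives loads of at most $2$. The random assignment agrees with this placement with probability at least $q^{-q\ell}\ge e^{-CL^2}$. The load $Z$ that a fixed block receives from the other $a_k$ satisfies
\[
\E e^{\ell Z}\le\exp\Bigl(\frac1q\sum_{a_k\le1/\ell}(e^{\ell a_k}-1)\Bigr)\le e^{(e-1)\ell},
\]
so $\Pp(Z>3)\le1/(2q)$. Thus all total loads are at most $5$ with probability at least $e^{-CL^2}$, and then $|v^*_{I_i}|\le\sqrt5\varrho\le1/24$. It remains to take $U_i=\{v_{I_i}:v\in U+\R c\}$.
\end{proof}

\section{Rank-one approximation of tensors of high order}\label{sec:R1}
Let $\At\in\R^{m_1\times\dots\times m_p}$ with $1\le m_l\le m$. For $I\subset\{1,\dots,p\}$ and vectors $w_I=(w_l)_{l\in I}$, we write $\At[w_I]$ for the contraction of $\At$ with these vectors. Assume that
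\begin{equation}\label{eq:A}
\|\At\|_F\le1,\qquad\max_{|w_1|=\dots=|w_p|=1}|\At[w_1,\dots,w_p]|\ge\beta>0 .
\end{equation}
The largest entry of $\At$ has modulus at least $\beta m^{-p/2}$. To remove the order $p$ from this bound, we use one simultaneous step of the higher-order power method~\cite{DDV} on a random set of modes.
\begin{enumerate}
\item Draw $I$ uniformly among the subsets of $\{1,\dots,p\}$, and draw independent standard Gaussian vectors $y_l\in\R^{m_l}$, $l\in I$.
\item Regard $z=\At[y_I]$ as a vector, and $M_l=\At[y_{I\setminus\{l\}}]$ as a matrix with $m_l$ columns, so that $z=M_ly_l$. Put $\tilde w_l=M_l^\top z/|M_l^\top z|$ for $l\in I$, or take any unit vector if $M_l^\top z=0$.
\item For $l\notin I$, let $\tilde w_l$ be the coordinate vectors that select an entry of $\At[\tilde w_I]$ of largest modulus.
\end{enumerate}

\begin{proposition}\label{prop:R1}
Assume \eqref{eq:A}, and let $p\ge1$ and $\Lambda>1$. With probability at least $\exp(-Cp^5\Lambda^4)$,
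\[
|\At[\tilde w_1,\dots,\tilde w_p]|\ge\frac\beta2\,m^{-p_0/2},\qquad p_0=\frac{\ln(1/\beta)}{\ln\Lambda}.
\]
\end{proposition}

\begin{proof}
Choose a set $I$ and unit vectors $w_I$ that together maximize $\Lambda^{|I|}\|\At[w_I]\|_F$, and put $a=\|\At[w_I]\|_F$. Comparison with the full set gives $1\ge a\ge\Lambda^{p-|I|}\beta$. Hence
\begin{equation}\label{eq:free}
a\ge\beta,\qquad p-|I|\le p_0 .
\end{equation}
Maximality also implies
\begin{equation}\label{eq:max}
\|\At[w'_{I\setminus S}]\|_F\le\Lambda^{|S|}a\qquad\text{for all }S\subset I\text{ and all unit vectors }w_l' .
\end{equation}
The procedure draws this set $I$ with probability $2^{-p}$. By \eqref{eq:free}, it then suffices to show that $\|\At[\tilde w_I]\|_F\ge a/2$ with the stated probability. This is trivial for $I=\emptyset$, so let $I\neq\emptyset$.

Suppose first that the starting vectors are $y_l=w_l+sg_l$, with independent standard Gaussian vectors $g_l$ and $s=(100p^2\Lambda^2)^{-1}$. Let $z^*$ and $M_l^*$ be the values of $z$ and $M_l$ for $s=0$. The terms of
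\[
z=\sum_{S\subset I}s^{|S|}\At[w_{I\setminus S},g_S]
\]
are orthogonal in mean square, and $\E\|\At[w_{I\setminus S},g_S]\|_F^2=\|\At[w_{I\setminus S}]\|_F^2$. By \eqref{eq:max},
\[
\E|z-z^*|^2\le a^2\bigl((1+s^2\Lambda^2)^p-1\bigr)\le2ps^2\Lambda^2a^2 .
\]
The same argument gives $\E\|M_l-M_l^*\|_F^2\le2ps^2\Lambda^4a^2$. We apply Markov's inequality to the sum of these at most $p+1$ squared errors. With probability at least $1/2$, all errors are then at most $\sqrt8\,ps\Lambda^2a\le\eta a$, where $\eta=1/(30p)$.

By \eqref{eq:max} with $S=\emptyset$, the matrix $M_l^*$ has spectral norm $a$, and this norm is attained at $w_l$. Therefore $(M_l^*)^\top z^*=a^2w_l$. On the above event,
\[
|M_l^\top z-a^2w_l|\le3\eta a^2,\qquad\text{and so}\qquad|\tilde w_l-w_l|\le6\eta=\frac1{5p}.
\]
Replacing the vectors $w_l$ by $\tilde w_l$ one at a time and using \eqref{eq:max} again, we obtain $\|\At[\tilde w_I]-\At[w_I]\|_F\le a/5$.

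The vectors $\tilde w_l$ are unchanged by positive rescaling of the $y_l$. Thus the event $\|\At[\tilde w_I]\|_F\ge a/2$ has probability at least $1/2$ when the $y_l$ are Gaussian with means $w_l/s$ and identity covariance. The density of this law with respect to the standard Gaussian law has second moment $e^{|I|/s^2}$. By the Cauchy--Schwarz inequality, the event has probability at least $\frac14e^{-p/s^2}$ under the standard Gaussian law. Since $p/s^2=10^4p^5\Lambda^4$, the assertion follows.
\end{proof}

\begin{remark}
The vectors $w_I$ in the proof need not be related to a best rank-one approximation, and the procedure does not try to find one. For training it is enough to make a definite amount of progress in each step.
\end{remark}

\section{Sampling of network parameters}\label{sec:SAMPLE}
\subsection{Local expansion of the Fourier transform}
Let $T$ be a tensor train of size at most $r$ with $\|T\|=1$. Fix $c\in\R^d$ and a partition $I_1,\dots,I_q$, and consider
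\begin{equation}\label{eq:Hdef}
H(v)=\frac{1}{\prod_k\phi(v_k)}\int T(x)e^{-\ii(c+v)\cdot x}\,d\pi(x),\qquad v\in\Cc^d,\quad\max_k|v_k|\le\tfrac12 .
\end{equation}
For $\nu\in\N_0^q$, let $H_\nu$ be the part of the Taylor series of $H$ at zero that has degree $\nu_i$ in $v_{I_i}$ for each $i$. It is represented by a tensor $\Ht_\nu$ of order $|\nu|=\sum_i\nu_i$. This tensor has $\nu_i$ modes indexed by $I_i$ and is symmetric in the modes of each block. The division by $\prod_k\phi(v_k)$ makes the following bounds independent of $d$.

\begin{proposition}\label{prop:taylor}
The function $H$ is holomorphic, and $\|\Ht_\nu\|_F\le6^{|\nu|}$. In particular,
\begin{equation}\label{eq:Hbound}
|H_\nu(v)|\le4^{-|\nu|},\qquad|H(v)|\le2^q\qquad\text{for }v\in\Cc^d\text{ with }\max_i|v_{I_i}|\le\tfrac1{24}.
\end{equation}
A contraction $\Ht_\nu[w_1,\dots,w_p]$, $p=|\nu|$, can be computed in $C^p\,\mathrm{poly}(d,r)$ operations.
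\end{proposition}

\begin{proof}
For complex $|t|\le1/2$, the moment bounds on $\pi_0$ give $|\phi(t)-1|\le e^{1/8}-1$ and $\|e^{-\ii tx}\|\le e^{1/4}$. Hence $t\mapsto e^{-\ii tx}/\phi(t)$ is a holomorphic map into $L^2(\pi_0)$ whose values have norm at most $2$ and mean one. Its expansion $1+\sum_{a\ge1}t^a\chi_a(x)$ therefore satisfies $\int\chi_a\,d\pi_0=0$ and, by Cauchy's estimate, $\|\chi_a\|\le4^a$.

Put $T'=T\overline{e_c}$. For a multi-index $\alpha$ with support $A$ and total degree $p$, the coefficient of $v^\alpha$ in $H$ is $h_\alpha=\int T'\prod_{k\in A}\chi_{\alpha_k}(x_k)\,d\pi$. Only the component $T'_A$ contributes, so $|h_\alpha|\le4^p\|T_A'\|$. At most $2^p$ multi-indices of degree $p$ have a given support. The sum of $|h_\alpha|^2$ over all $\alpha$ of degree $p$ is thus at most $32^p$. Each coefficient of $H_\nu$ is divided equally among the corresponding entries of $\Ht_\nu$, which proves $\|\Ht_\nu\|_F\le6^p$. Now \eqref{eq:Hbound} follows from $|H_\nu(v)|\le\|\Ht_\nu\|_F\prod_i|v_{I_i}|^{\nu_i}$.

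If each $w_l$ is supported on the block of the $l$-th mode, then
\begin{equation}\label{eq:polar}
\Bigl(\prod_i\nu_i!\Bigr)\Ht_\nu[w_1,\dots,w_p]\ \text{ is the coefficient of }t_1\cdots t_p\text{ in }H\Bigl(\sum_lt_lw_l\Bigr).
\end{equation}
The function $H$ is a product of $d$ matrices, the $k$-th of which depends only on $v_k$. We expand these up to degree $p$ and multiply them in the algebra $\Cc[t_1,\dots,t_p]/(t_1^2,\dots,t_p^2)$, which has dimension $2^p$.
\end{proof}

\subsection{Sampling of one frequency}
\begin{proposition}\label{prop:freq}
Let $T$ be a tensor train of size at most $r$ satisfying \eqref{eq:H}, let $L=\ln R$, and let $j\in[1,L]$. A randomized procedure of cost $\mathrm{poly}(d,r)\,e^{CL^2}$ returns $\xi\in\R^d$ such that
\begin{equation}\label{eq:freq}
|\xi|\le CR,\qquad|\widehat T(\xi)|\ge R^{-Cj}
\end{equation}
holds with probability at least $\exp(-CL^5R^{1/j})$. For $j=L$, there is such a procedure with success probability at least $e^{-CL^2}$.
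\end{proposition}

\begin{proof}
We run the procedure of Proposition~\ref{prop:loc} and condition on \eqref{eq:loc}.

\emph{Step 1: choice of a tensor.} Since $0<\phi(v_k^*)\le1$, we have $|H(v^*)|\ge1/(4R)$. Because $\sum_\nu2^{-|\nu|}=2^q$, some $\nu$ with $p=|\nu|$ satisfies
\[
|H_\nu(v^*)|\ge\frac{2^{-q-p}}{4R}.
\]
By \eqref{eq:Hbound}, $p\le p_{\max}:=q+\log_2(4R)\le CL$. Restrict the modes of $6^{-p}\Ht_\nu$ to the spaces $U_i$, using orthonormal bases. We evaluate this tensor at the normalized vectors $v^*_{I_i}$ and find that its real part or its imaginary part is a tensor $\At$ satisfying \eqref{eq:A} with
\[
\beta=\frac{2^{-q}}{8R}\ge R^{-C},\qquad m\le R^C .
\]
The procedure draws $\nu$ uniformly subject to $|\nu|\le p_{\max}$ and chooses one of the two parts at random. This guess is correct with probability at least $2^{-q-p_{\max}-1}\ge R^{-C}$. By Proposition~\ref{prop:taylor}, the at most $m^p\le e^{CL^2}$ entries of $\At$ are computed within the stated cost. If $p=0$, we return $\xi=c$, which satisfies \eqref{eq:freq}. Let $p\ge1$.

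\emph{Step 2: rank-one approximation.} We apply Proposition~\ref{prop:R1} with $\Lambda=R^{1/(4j)}$, so that $p_0\le Cj$. With probability at least $\exp(-CL^5R^{1/j})$, we obtain real unit vectors $w_l$, each supported on the block $I_{i(l)}$ of its mode, such that
\begin{equation}\label{eq:w}
|\Ht_\nu[w_1,\dots,w_p]|\ge R^{-Cj}.
\end{equation}
For $j=L$, we may instead select a largest entry of $\At$. This gives \eqref{eq:w} with certainty, since $\beta m^{-p/2}\ge R^{-CL}$.

\emph{Step 3: a complex point.} Draw independent uniform phases $\theta_l$, and put
\[
z=\sum_{l=1}^p\frac{e^{\ii\theta_l}}{72\,\nu_{i(l)}}\,w_l .
\]
Then $|z_{I_i}|\le1/72$ for all $i$. Cauchy's formula, \eqref{eq:polar}, and $n!\ge(n/e)^n$ give
\[
\E|H(z)|\ge(72e)^{-p}\,|\Ht_\nu[w_1,\dots,w_p]|\ge R^{-Cj}.
\]
As $|H(z)|\le2^q\le R^C$, we have $|H(z)|\ge R^{-Cj}$ with probability at least $R^{-Cj}$.

\emph{Step 4: a real point.} By \eqref{eq:Hbound}, the function $g(t)=2^{-q}H(\re z+t\im z)$ is holomorphic and bounded by one for $|t|\le2$. Let $\omega\in(0,1)$ be the harmonic measure of $[-1,1]$ at the point $\ii$ in the domain $\{|t|<2\}\setminus[-1,1]$. This is an absolute constant. The two-constants theorem~\cite{Ransford} gives $|g(\ii)|\le\mu^\omega$ with $\mu=\max_{[-1,1]}|g|$. Hence $\mu\ge R^{-Cj}$. Cauchy's estimate shows that $|g'|\le1$ on $[-1,1]$. A uniform random $t\in[-1,1]$ therefore satisfies $|g(t)|\ge\mu/2$ with probability at least $\mu/4$.

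We return $\xi=c+v$ with $v=\re z+t\im z$. Since $|v|^2\le q$ and $\phi(v_k)\ge e^{-v_k^2}$, definition \eqref{eq:Hdef} yields $|\widehat T(\xi)|\ge e^{-q}|H(v)|\ge R^{-Cj}$. Moreover, $|\xi|\le R+|v^*|+|v|\le CR$. Because $j\le L$, the success probabilities outside Step~2 multiply to at least $e^{-CL^2}$.
\end{proof}

\subsection{Greedy training}
We now add sampled plane waves as long as they reduce the residual. This is a weak greedy method in the tradition of~\cite{Jones}. It plays the role of the inductive importance sampling in~\cite{GIK}, with candidates drawn by Proposition~\ref{prop:freq}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both parts together, putting $j=\ln K$ in case (b). For a finite sum $G=\sum_la_le_{\xi_l}$, we call $\sum_l|a_l|$ its mass.

Since $0\in\cN_B$, it suffices to compare with functions $G_0\in\cN_B$ such that $\cJ(G_0)\le1$. By Proposition~\ref{prop:app}(a), there is an absolute constant $C_1$ such that each such $G_0$ is within $\varepsilon/12$ of a sum $G^*$ of plane waves whose mass and frequencies are bounded by $K^{C_1}$. Then
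\begin{equation}\label{eq:e1}
\cJ(G^*)\le\cJ(G_0)+\varepsilon/4 .
\end{equation}
Put $R=K^{C_1+5}$, so that $4K^{C_1}/R\le\varepsilon/8$. We use Proposition~\ref{prop:freq} with $j'=(C_1+5)j$ in place of $j$. Note that $j'\le\ln R$, with equality in case (b), and that $R^{1/j'}=K^{1/j}$. Let $R'=CR\ge R$ be the frequency bound in \eqref{eq:freq}, and let $\kappa$ be $2/R$ times the lower bound in \eqref{eq:freq}. Then $K^{-Cj}\le\kappa\le1$.

We compute $f$ by Proposition~\ref{prop:TT} with radius $R'$ and tolerance
\[
\delta=\frac{\varepsilon}{16\,(K^{C_1}+4/\kappa)} .
\]
This takes $d^CK^{Cj}$ operations and evaluations of $F$. We condition on its success. Starting from $G=0$, we repeat the following steps with the residual $T=f-G$, at most $4/\kappa^2+1$ times.
\begin{enumerate}
\item If $T=0$, stop. Otherwise run the procedure of Proposition~\ref{prop:freq} on $T/\|T\|$ independently $\lceil P^{-1}\ln(100/\kappa^2)\rceil$ times, where $P$ is the stated success probability. If no candidate satisfies $|\xi|\le R'$ and $|\widehat T(\xi)|\ge\kappa$, stop.
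\item For such a candidate, replace $G$ by $\lambda(G+\widehat T(\xi)e_\xi)$, where $\lambda\in[0,1]$ minimizes the distance from $f$.
\end{enumerate}
An update reduces $\|f-G\|^2$ by at least $|\widehat T(\xi)|^2\ge\kappa|\widehat T(\xi)|$ and increases the mass by at most $|\widehat T(\xi)|$. As $\|f\|\le2$, the loop stops after at most $4/\kappa^2$ updates, and the mass of $G$ stays below $4/\kappa$. All residuals are tensor trains of size $d^CK^{Cj}$. The choice of $\lambda$ ensures $\re(f-G,G)\ge0$ throughout.

If $\max_{|\xi|\le R}|\widehat T(\xi)|\ge2/R$, then $2/R\le\|T\|\le2$, and $T/\|T\|$ satisfies \eqref{eq:H}. In this case, the search fails with probability at most $\kappa^2/100$. With probability at least $19/20$, the final residual thus satisfies $\max_{|\xi|\le R}|\widehat T(\xi)|<2/R$. Then
\begin{align}
\cJ(G)-\cJ(G^*)&\le2\re(F-G,G^*-G)\notag\\
&=2\re(F-f,G^*-G)+2\re(T,G^*)-2\re(T,G)\notag\\
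&\le2\delta\,(K^{C_1}+4/\kappa)+4K^{C_1}/R\le\varepsilon/4 .\label{eq:e2}
\end{align}
Since $F$ is real, $\cJ(\re G)\le\cJ(G)$.

The function $\re G$ is a sum of at most $4/\kappa^2$ cosines with total amplitude at most $4/\kappa$. We replace each cosine according to Proposition~\ref{prop:app}(b) with tolerance $\kappa\varepsilon/48$. This gives a network $F_N$ with $\|F_N-\re G\|\le\varepsilon/12$, whose width and parameters are bounded by $K^{Cj}$. As $\cJ(\re G)\le2$, we get $\cJ(F_N)\le\cJ(\re G)+\varepsilon/4$. Together with \eqref{eq:e1} and \eqref{eq:e2}, this shows that $F_N$ solves Problem~\ref{prob} with probability at least $9/10$.

The total cost is at most $d^Ce^{C\ln^2K}P^{-1}$. Here $P^{-1}\le\exp(CK^{1/j}\ln^5K)$ in case (a), and $P^{-1}\le e^{C\ln^2K}$ in case (b).
\end{proof}

\section{Training under a norm constraint}\label{sec:HARD}
The networks of Theorem~\ref{thm:main} need not belong to $\cN_B$. We now show that the constrained problem contains the clique problem. The reduction uses the cubic form of Nesterov, see~\cite{HL}. Related hardness results for a single neuron are given in~\cite{DKKTZ}.

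\begin{proposition}\label{prop:hard}
Let $\pi$ be Gaussian, $\sigma=\sigma_\infty$, and $B=1$. Suppose that Problem~\ref{prob}, with the additional constraint $\frac1N\sum|u_i|\le1$, can be solved with probability $2/3$ in time $d^{O(1)}\exp(O(K^{1/11}))$. Then the clique number of a graph with $n$ vertices can be computed with probability $2/3$ in time $\exp(O(n^{10/11}))$ in the same model of computation. In the bit model, this contradicts the randomized exponential time hypothesis.
\end{proposition}

\begin{proof}
For a graph with edge set $E$ and clique number $\omega\ge2$, consider the multilinear cubic form $P(y,z)=\sum_{kl\in E}z_{kl}y_ky_l$. By the Motzkin--Straus theorem~\cite{MS}, the maximum of $\sum_{kl\in E}y_k^2y_l^2$ over $|y|=1$ is $\frac12(1-1/\omega)$. Hence
\[
\mu:=\max_{|w|=1}|P(w)|=\sqrt{\tfrac2{27}(1-1/\omega)} .
\]
Distinct possible values of $\mu$ differ by at least $1/(Cn^2)$.

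Let $t=n^{10}$ and $\varepsilon=n^{-10}$. With $t$ disjoint groups of variables, put $F_0=n^{-7}\sum_{i=1}^tP(x^{(i)})$, and let $F$ be $F_0$ clipped to $[-1,1]$. Then $\max_{|w|=1}|F_0(w)|=n^{-7}\mu$ and $\|F_0\|\le1/n$. Gaussian hypercontractivity for cubic polynomials gives $\int|F-F_0|\,d\pi\le\int F_0^{12}\,d\pi\le Cn^{-12}\le\varepsilon$ for large $n$.

For a unit vector $w$, the conditional expectation of $F_0$ given $w\cdot x=s$ is $F_0(w)(s^3-3s)$. With $c_0=(2\pi)^{-1/2}$, it follows that
\[
(F_0,\sigma_\infty(w\cdot x+b))=c_0\,(b^2-1)e^{-b^2/2}\,F_0(w),
\]
and the factor in front of $F_0(w)$ has its largest modulus $c_0$ at $b=0$.

Choose a unit vector $w$ with $P(w)=-\mu$. The function $G=\frac1{2t}\sum_i\operatorname{sign}(w\cdot x^{(i)})$ belongs to $\cN_1$ and satisfies $\|G\|^2=1/(4t)$ and $(F_0,G)=c_0n^{-7}\mu$. For the computed network, let $\tilde\mu\le\mu$ be the largest of the numbers $n^7|F_0(w_i/|w_i|)|$ with $w_i\ne0$, or zero if there are none. Both $G$ and $F_N$ are bounded by one, so
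\[
-2c_0n^{-7}\tilde\mu-2\varepsilon\le\cJ(F_N)-\|F\|^2\le\frac1{4t}-2c_0n^{-7}\mu+3\varepsilon .
\]
Thus $0\le\mu-\tilde\mu\le7n^{-3}$, which determines $\omega$ for large $n$. Finally, $K=n^{10}$ and $d=O(n^{12})$. The last assertion follows because a $2^{o(n)}$ algorithm for the clique problem yields a subexponential algorithm for 3-SAT~\cite{IPZ}.
\end{proof}

Without the constraint, Theorem~\ref{thm:main}(a) with $j=12$ attains this operation count with polynomial width and polynomially bounded weights.

\section{Conclusion and outlook}\label{sec:CONC}
For bounded function data and uniform or Gaussian inputs, compression into a tensor train followed by sampling of neurons gives a training method with a global guarantee. The dimension enters the cost polynomially and does not enter the width. Polynomial width is reached in subexponential time in $B/\varepsilon$, and quasi-polynomial width in quasi-polynomial time.

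Our algorithms share their two stages with the method of~\cite{GIK}, but both stages are carried out differently. In particular, we prove nothing about alternating ridge regression or about prescribed point data. The exponents have not been optimized, rounding errors have not been analyzed, and we make no claim of practical efficiency.

The main open question is whether polynomial width can be reached in polynomial time. Already for tensors of fixed order satisfying \eqref{eq:A}, we do not know how to find in polynomial time a rank-one component of size $(\beta/m)^C$ with $C$ independent of the order. It would also be interesting to obtain global guarantees for the deep Fredholm networks suggested in~\cite{GIK}.

\appendix
\section{Ridge functions and plane waves}\label{app}
For $|w|=1$, the random variable $z=w\cdot x$ is centered and log-concave with variance one. Its density is therefore at most one~\cite[Lemma~5.5]{LV}. Part (a) below is a quantitative form of the Fourier factorization of the Heaviside kernel in~\cite{GIK}.

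\begin{proposition}\label{prop:app}
Let $0<\delta\le1/2$ and $R\ge1$.
\begin{enumerate}
\item[(a)] For $|w|=1$ and $b\in\R$, the function $\sigma_\infty(w\cdot x+b)$ is within distance $\delta$ of a finite sum $\sum_la_le_{\xi_l}$ with $\sum_l|a_l|\le C\delta^{-3}$ and $|\xi_l|\le C\delta^{-3}$.
\item[(b)] For $|\xi|\le R$, $\theta\in\R$, and each of the three activations, one can compute a network \eqref{eq:net} within distance $\delta$ of $\cos(\xi\cdot x+\theta)$. Its width, its parameters, and the cost are bounded by $(R/\delta)^C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $Z=2/\delta$, so that $\Pp(|z|\ge Z)\le\delta^2/4$. If $|b|\ge Z$, a constant suffices. Otherwise, let $s$ be the $4Z$-periodic function that equals $\sigma_\infty$ on $(-2Z,2Z)$. Its $l$-th Fourier coefficient has modulus at most $1/|l|$ for $l\ne0$. Its Fej\'er mean $s_n$ of degree $n-1$ takes values in $[0,1]$, and
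\[
\int_{-2Z}^{2Z}|s-s_n|^2\,dt\le4Z\sum_{l\ne0}\min\{l^{-2},n^{-2}\}\le16Z/n .
\]
Hence $\|\sigma_\infty(z+b)-s_n(z+b)\|^2\le16Z/n+\delta^2/4\le\delta^2$ for $n=\lceil64\delta^{-3}\rceil$. The sum $s_n(z+b)$ has fewer than $2n$ terms, with coefficients at most one and frequencies at most $n$.

(b) Write $\xi=tw$ with $|w|=1$ and $0\le t\le R$, and let $Z=4/\delta$. Approximate $\cos(tz+\theta)$ on $[-Z,Z]$ by a step function of mesh size at most $\delta/(4R)$, and by zero outside. The error is at most $\delta/2$. The step function is a combination of $n\le CR\delta^{-2}$ shifted Heaviside functions of $z$ with coefficients at most $2$ in modulus. For the other activations, replace $\sigma_\infty(y)$ by $\sigma_1(My)$ or by $(My)_+-(My-1)_+$. By the density bound, each replacement has error at most $M^{-1/2}$. The choice $M=(4n/\delta)^2$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

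\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{Jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20:608--613, 1992.

\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.

\bibitem{Siegel} J.~W. Siegel, Q.~Hong, X.~Jin, W.~Hao, and J.~Xu. Greedy training algorithms for neural networks and applications to PDEs. arXiv:2107.04466, 2021.

\bibitem{GIK} P.~Gel\ss, A.~Issagali, and R.~Kornhuber. Fredholm integral equations for function approximation and the training of neural networks. arXiv:2303.05262, 2023.

\bibitem{DKKTZ} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.

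\bibitem{CKM} S.~Chen, A.~Klivans, and R.~Meka. Efficiently learning one hidden layer ReLU networks from queries. In \emph{Proc. NeurIPS}, 2021.

\bibitem{DKcover} I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{Proc. FOCS}, 2020.

\bibitem{Zheng} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

\bibitem{DDWZ} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

\bibitem{DKR} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{Proc. ICML}, 2023.

\bibitem{Bakshi} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang. Learning the closest product state. arXiv:2411.04283, 2024.

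\bibitem{BHN} Z.~Bao, J.~Helsen, and T.~Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979, 2026.

\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Weak decoupling, polynomial folds, and approximate optimization over the sphere. In \emph{Proc. FOCS}, 2017.

\bibitem{Oseledets} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33:2295--2317, 2011.

\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22:1331--1348, 1993.

\bibitem{Constantine} P.~G. Constantine, E.~Dow, and Q.~Wang. Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.}, 36:A1500--A1524, 2014.

\bibitem{FV} A.~J. Ferris and G.~Vidal. Perfect sampling with unitary tensor networks. \emph{Phys. Rev. B}, 85:165146, 2012.

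\bibitem{HM} M.~Hutter and A.~Muchnik. On semimeasures predicting Martin-L\"of random sequences. \emph{Theoret. Comput. Sci.}, 382:247--261, 2007.

\bibitem{DDV} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.}, 21:1324--1342, 2000.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{HL} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60(6):45, 2013.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

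\end{thebibliography}
\end{document}
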